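# The lifetime of coexistence in the stochastic game dynamical equations: exponential, superexponential or infinite

Claude

*Autonomous unpublished manuscript*

Running head: Lifetime of coexistence

## Abstract

The game dynamical equations never lose a strategy. We ask how long this remains true of their stochastic version, in which finitely many individuals imitate only more successful ones. Any number of strategies and subpopulations is allowed. We assume rational payoffs, no spontaneous strategy changes, and a start within a bounded number of individuals of a linearly stable, completely mixed equilibrium.

For population size of order $N$, the mean time $T_N$ until a strategy is lost is governed by an index $D\in\{1,2,\dots,\infty\}$, defined through products of oblique projections. If $D=1$, no strategy is ever lost. If $D=\infty$, then $\ln T_N$ has order $N$, provided no subpopulation can be exactly indifferent. In between, $\ln T_N\ge cN^{D/(D-1)}$, and $\ln T_N\le CN^2$ provided the successes of two strategies cannot tie. Each of the exponents $2,\frac43,\frac87,\dots$ is attained.

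For one population with three strategies the index is computed explicitly. A family of cyclic games passes through all three regimes while its equilibrium remains evolutionarily stable.

Keywords: evolutionary game theory, proportional imitation, master equation, extinction time, products of projections

## 1 Introduction

Helbing (1996) derived the game dynamical (replicator) equations from a stochastic model of pair interactions. An individual adopts a partner's strategy with a readiness $\max(\Delta E,0)$, where $\Delta E$ is the gain in expected success (cf. also Schlag, 1998). He noticed that the corner of this function leaves a crease in the probability distribution, and proposed an exponential readiness which removes it. He also asked for how long the deterministic equations are reliable.

We show that the corner matters greatly for this question. Near a stable mixed equilibrium one expects coexistence to last for a time exponential in the population size. This expectation rests on the following work.

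- Benaïm and Weibull (2003) proved exponential lower bounds for the time spent near an attractor.
- Antal and Scheuring (2006) found exponential fixation times for the Moran process with two coexisting strategies.
- Zino, Como and Fagnani (2018) proved an exponential lower bound for potential games. Sandholm and Staudigl (2018) proved a large deviation principle for general games. Both papers require positive probabilities for switches to worse strategies.

The closest study of Helbing's rule in finite populations is Galla (2010). He showed for two strategies, and by simulation for rock-paper-scissors, that the process can be absorbed at a mixed equilibrium. This leaves open which games can lose a strategy at all, and how long the loss takes.

Our answer is illustrated by the payoff matrix

$$
A=\begin{pmatrix}0&\omega&1\\1&0&\omega\\ \omega&1&0\end{pmatrix},\qquad \omega\ge1\text{ rational}. \tag{1}
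$$

The uniform distribution is evolutionarily stable for every $\omega$, and the game dynamical equations show no bifurcation. Start a large population near it, with a size $N$ not divisible by 3. The mean time until a strategy dies out is then (cf. Section 6.2):

| $\omega<2$ | $\omega=2$ | $\omega>2$ |
|---|---|---|
| infinite | $\exp\Theta(N^2)$ | $\exp\Theta(N)$ |

The reason is that individuals are indivisible. A run of imitations between two strategies can end a fraction of an individual beyond the point of equal success. Later runs may damp these overshoots, add them up, or amplify them. When they only add up, a single amplitude gains about one individual per oscillation, and reaching the boundary takes order $N^2$ imitations.

We classify games accordingly in Section 3 and prove the bounds in Sections 4 and 5. The tools are related to the theory of infinite matrix products (Daubechies and Lagarias, 1992; Vladimirov, Elsner and Beyn, 2000). Blanchini and Giordano (2014) used similar products for deterministic reaction networks. To our knowledge the classification and the superexponential lifetimes are new.

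## 2 The stochastic behavioral model

Subpopulation $a$ has at least two strategies and $N_a=\gamma_aN$ members, where the $\gamma_a$ are fixed positive integers. A *configuration* $n=(n_i^a)$ lists how many use each strategy. Put $x_i^a=n_i^a/N_a$. The expected success of strategy $i$ is $E_a(i)=\sum_{b,j}A_{ab}(i,j)x_j^b$. With unit vectors $e_i^a$, the transition $n\to n+e_j^a-e_i^a$ has rate

$$
\nu_aN_a\,x_i^ax_j^a\max\big(E_a(j)-E_a(i),0\big),\qquad \nu_a>0. \tag{2}
$$

This is Helbing's model without spontaneous changes. The corresponding game dynamical equations are

$$
\frac{dx_i^a}{dt}=\nu_ax_i^a\Big[E_a(i)-\sum_jx_j^aE_a(j)\Big]. \tag{3}
$$

Throughout we assume:

- The payoffs are rational.
- Equation (3) has a stationary solution $p$ with all $p_i^a>0$, at which all eigenvalues of the linearization on the product of simplices have negative real part.

We describe configurations by their deviations $z=n-(N_ap^a)_a$. These lie in the space $V=\bigoplus_aV_a$ of vectors with sum zero in each subpopulation. Let $d=\dim V$. The *lattice* consists of the deviations of all integer vectors $n$ with totals $N_a$, negative entries being allowed.

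Let $\Xi_a=\{e_j^a-e_i^a:i<j\}$ and $\Xi=\bigcup_a\Xi_a$. After a change of time unit, the block matrix $G=(A_{ab}/\gamma_b)$ has integer entries. For $\xi=e_j^a-e_i^a$ put

$$
f_\xi(z)=\xi^{\mathsf T}Gz=N\big[E_a(j)-E_a(i)\big].
$$

This linear form takes integer values on the lattice. The rate (2) of a step $\xi\in\pm\Xi$ equals $w_\xi\max(f_\xi(z),0)$, where $w_\xi=\nu_a\gamma_ax_i^ax_j^a$. A lattice path is *admissible* if each of its steps $z\to z+\xi$, $\xi\in\pm\Xi$, has $f_\xi(z)>0$. Every trajectory of the process is admissible.

The drift of $z$ is $\sum_{\xi\in\Xi}w_\xi f_\xi(z)\xi$. Freezing $w_\xi$ at its value $w_\xi^*$ at $p$ gives the linearization $J$ of (3). By stability, $V$ has a Euclidean norm $|\cdot|$ with

$$
\langle z,Jz\rangle\le-c|z|^2. \tag{4}
$$

In particular, $G$ is nondegenerate as a bilinear form on $V$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

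## 3 Classification of games

### 3.1 Projections

For $\xi\in\pm\Xi$ put

$$
g_\xi=f_\xi(\xi),\qquad \kappa_\xi=\max(1,-g_\xi),\qquad P_\xi z=z+\frac{f_\xi(z)}{\kappa_\xi}\,\xi .
$$

If $g_\xi<0$, then $P_\xi$ projects along $\xi$ onto the hyperplane $f_\xi=0$. It gives the point at which a continuous flow of imitators between the two strategies would stop.

A *word* is a finite sequence $\xi_1\dots\xi_m$ in $\Xi$, and its *product* is $P_{\xi_m}\cdots P_{\xi_1}$. The game is *amplifying* if some product has an eigenvalue of modulus greater than 1 on $V$.

Subpopulation $b$ *influences* $a$ if some $f_\xi$ with $\xi\in\Xi_a$ is nonzero on $V_b$. The strongly connected components of this relation are called *blocks*. A block $B$ has the space $V_B=\bigoplus_{a\in B}V_a$ and the directions $\Xi_B=\bigcup_{a\in B}\Xi_a$. Since $G$ is block triangular, it is nondegenerate on each $V_B$.

**Lemma 1.** *If the game is not amplifying, each $V_B$ has a norm with $\|P_\xi\|\le1$ for all $\xi\in\Xi_B$. Moreover, all $g_\xi$ are negative.*

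*Proof.* Let $U\ne0$ be a subspace of $V_B$ invariant under these maps. Suppose $u\in U$ and $f_\xi(u)\neq0$ for some $\xi\in\Xi_a\subset\Xi_B$. The pairs of strategies of $a$ with unequal success at $u$ form a connected graph. Their directions lie in $U$, so $V_a\subset U$. By nondegeneracy this happens for some $a$, and it then spreads along the influence relation. Hence $U=V_B$.

The rest is the standard trace argument. The products span an algebra that acts irreducibly. The kernel of the form $\operatorname{tr}(XY)$ on it is an ideal of nilpotent elements, hence zero. All products have traces of modulus at most $d$, so the products are bounded. Take $\|z\|=\sup_\Pi|\Pi z|$, where $\Pi$ runs over all products, including the identity. If $g_\xi\ge0$, the powers of $P_\xi$ would be unbounded. ∎

### 3.2 Accumulation of overshoots

Overshoots lead to sequences of the form

$$
z_t=P_{\xi_t}z_{t-1}+\alpha_t\xi_t,\qquad|\alpha_t|\le1. \tag{5}
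$$

Given a word and a linear form $\ell$, put $\ell_m=\ell$ and $\ell_{t-1}=\ell_tP_{\xi_t}$. Then

$$
\ell(z_m)=\ell_0(z_0)+\sum_{t=1}^m\alpha_t\ell_t(\xi_t). \tag{6}
$$

We call $\operatorname{var}=\sum_t|\ell_t(\xi_t)|$ the *variation* of $\ell$ along the word.

Suppose now that the game is not amplifying. For $I\subset\Xi_B$, let $V_I$ be its span, and let $|\ell|_I$ be the norm of $\ell$ on $V_I$. Call $I$ *confining* if all sequences (5) with $z_0=0$ and letters in $I$ stay in one bounded set. By (6), this means that $\operatorname{var}\le C|\ell|_I$ for all words in $I$ and all $\ell$.

In that case the closed convex hull $K_I$ of these sequences is the unit ball of a norm on $V_I$, and

$$
P_\xi K_I+[-1,1]\xi\subset K_I\qquad(\xi\in I). \tag{7}
$$

Subsets of confining sets are confining. So are sets with at most one element, since $P_\xi\xi=0$. A word in $I$ is *complete* if it uses every element of $I$.

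**Lemma 2.** *Let $I\neq\emptyset$. There is $c_0>0$ such that $\operatorname{var}\ge c_0|\ell|_I$ for every complete word. If $I$ is confining, there is $c_1\in(0,1)$ such that the product $\Pi$ of every complete word satisfies $\Pi K_I\subset(1-c_1)K_I$.*

*Proof.* Since $\ell_{t-1}-\ell_t=\ell_t(\xi_t)f_{\xi_t}/\kappa_{\xi_t}$, we have $|\ell_t-\ell|\le C\operatorname{var}$. Every $\xi\in I$ is some $\xi_t$, so $|\ell(\xi)|\le C\operatorname{var}$. This is the first claim.

For $v\in K_I$, (6) and (7) give $\ell(\Pi v)+\operatorname{var}\le\max_{K_I}\ell$. The second claim now follows from the first. ∎

Define the *depth* $q(I)=0$ if $I$ is confining, and otherwise

$$
q(I)=1+\max\{q(I'):I'\subset I,\ \dim V_{I'}<\dim V_I\}.
$$

The *index* of a non-amplifying game is

$$
D=\max\prod_{i=1}^k\big(1+q(\Xi_{B_i})\big),
$$

where the maximum is over all chains $B_1,\dots,B_k$ of distinct blocks, each influencing the next. For amplifying games put $D=\infty$.

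The index depends only on the restriction of $G$ to $V$. For one population with $S$ strategies, either $D\le S-1$ or $D=\infty$.

### 3.3 The lifetime of coexistence

Let $T_N\in(0,\infty]$ be the expectation of the first time at which some $n_i^a$ vanishes. Two arithmetic conditions on $N$ occur.

- There are *no ties* if no $f_\xi$ vanishes at a lattice point.
- There is *no indifference* if at no lattice point all strategies of one subpopulation are equally successful.

The second condition is weaker. For one population it just says that $Np$ is not an integer vector.

**Theorem 1.** *Fix $R$. Let $N$ be large and $|z(0)|\le R$.*

*(a) If $D=1$, then $T_N=\infty$. Indeed, from any initial configuration, $|z(t)|\le C(1+|z(0)|)$ for all $t$.*

*(b) If $1<D<\infty$, then $\ln T_N\ge cN^{D/(D-1)}$. If there are no ties, then also $\ln T_N\le CN^2$.*

*(c) If $D=\infty$, then $\ln T_N\ge cN$. If there is no indifference, then also $\ln T_N\le CN$.*

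*(d) Whenever $T_N$ is finite, $\ln T_N\le CN^d$.*

*The lower bounds also hold, with probability tending to 1, for the time of first exit from $|z|\le\varepsilon N$, for each fixed small $\varepsilon>0$.*

Thus, without ties, coexistence is permanent exactly when $D=1$. Otherwise its mean duration is at most $\exp(CN^2)$, whatever the dimension. For $D=2$ the two bounds in (b) match.

Ties can be removed without changing the index. Add $i/Q$ to the success of strategy $i$ in each subpopulation, where $Q$ is a large prime. This leaves $G$ unchanged on $V$ and preserves the existence and stability of $p$. There are then no ties unless $Q$ divides $N$.

## 4 Lower bounds

### 4.1 The number of imitations needed

Fix a block $B$ of a non-amplifying game, with the norm of Lemma 1. For $h\ge1$, an *$h$-path* is a sequence in $V_B$ whose steps $z\to z+\xi$, $\xi\in\pm\Xi_B$, satisfy $f_\xi(z)\ge-h$. The tolerance $h$ will absorb the influence of other blocks.

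**Lemma 3.** *For each $I\subset\Xi_B$ there are constants $L_I,C_I$ with the following property. Let $m\ge h$, and let an $h$-path from $z$ to $z'$ have at most $m$ steps. If $|f_\eta(z)|>L_Im$ for all $\eta\in\Xi_B\setminus I$, then*

$$
\|z'\|\le\|z\|+C_I\,m\,(h/m)^{1/(1+q(I))}.
$$

*Proof.* Call a step $\eta\notin\pm I$ *outer*. Along the path $f_\eta$ changes by at most $Cm$. If $L_I$ is large, an outer step $\eta$ that occurs must therefore have $f_\eta(z)>L_Im$. Given $C'$, we can thus choose $L_I$ so large that $f_\eta(y)\ge\kappa_\eta$ whenever $|y-z|\le C'm$. Then $y+\eta$ lies between $y$ and $P_\eta y$, so

$$
\|y+\eta\|\le\|y\|\qquad\text{for outer steps }\eta\text{ and }|y-z|\le C'm. \tag{8}
$$

We use induction on $\dim V_I$.

*Confining $I$.* We write $z_t=y_t+r_t$ with $r_0=0$ and $r_t\in2hK_I$. For a step $\xi\in\pm I$ we have $P_\xi z_t+2h\xi=z_t+s\xi$ with $s\ge h\ge1$. With $\theta=1/s$ put

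$$
y_{t+1}=(1-\theta)y_t+\theta P_\xi y_t,\qquad r_{t+1}=(1-\theta)r_t+\theta(P_\xi r_t+2h\xi).
$$

The sum is $z_t+\xi$. Also $\|y_{t+1}\|\le\|y_t\|$, and $r_{t+1}\in2hK_I$ by (7). Outer steps are added to $y_t$, and by (8) they do not increase its norm. Hence $\|z'\|\le\|z\|+Ch$.

*Non-confining $I$.* Let $\bar P$ be the average of the $P_\xi$, $\xi\in I$. Since $\|\bar P\|\le1$, the Cesàro means of its powers converge to a projection $Q_I$ with $\|Q_I\|\le1$. It projects onto $\ker(1-\bar P)$ along the image of $1-\bar P$.

If $\bar Pv=v$, pairing with $Gv$ gives $\sum_{\xi\in I} f_\xi(v)^2/\kappa_\xi=0$. So $\ker(1-\bar P)$ is the common kernel of these $f_\xi$. By nondegeneracy it has codimension $\dim V_I$. The image of $1-\bar P$ is contained in $V_I$ and therefore equals it. Thus $Q_IV_I=0$.

Put $q=q(I)$ and $u=m(h/m)^{1/(1+q)}$, so that $h\le u\le m$. Let $L'$ be the largest $L_{I'}$ over subsets of $I$ with smaller span. Call a time $t$ *near* if the set

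$$
I_t=\{\xi\in I:|f_\xi(z_t)|\le L'u\}
$$

spans $V_I$. At near times, $\|z_t-Q_Iz_t\|\le Cu$.

Between the first and the last near time consider $y_t=Q_Iz_t$, which stays within $Cm$ of $z$. Steps in $\pm I$ do not change it. An outer step replaces it by $Q_I(y_t+\eta)$, which by (8) does not increase its norm. So $\|z_t\|$ increases by at most $Cu$ over this whole stretch.

Apart from one step, the rest of the path splits into $O(m/u)$ pieces of at most $u$ steps, each starting at a time $t$ that is not near. If $L_I$ is large, the induction hypothesis applies to such a piece, with $I_t$ and $u$ in place of $I$ and $m$. Since $q(I_t)\le q-1$, the piece adds at most $Cu(h/u)^{1/q}$ to the norm. Together the pieces add at most $Cm(h/u)^{1/q}=Cu$. ∎

For $I=\Xi_B$ the condition on the starting point is empty. Now take an admissible path of at most $m$ steps, where $m\ge h_0:=1+|z_0|$. Let $D_B$ be the maximum in the definition of $D$, restricted to chains that end in $B$. We claim that the component of the path in $V_B$ is bounded by $Cm(h_0/m)^{1/D_B}$.

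Assume this for the other blocks that influence $B$. Let $D'$ be the largest of their values, or 1 if there are none. The component in $V_B$ is then an $h$-path with $h=Cm(h_0/m)^{1/D'}$. Lemma 3, with $Cm$ in place of $m$, gives the claim, because $D_B=D'(1+q(\Xi_B))$. Hence

$$
|z_t|\le C\,h_0^{1/D}\,m^{1-1/D}. \tag{9}
$$

For $D=1$ this proves Theorem 1(a). For $1<D<\infty$, an admissible path from a fixed ball to $|z|>\varepsilon N$ needs at least $M=cN^{D/(D-1)}$ steps. For $D=\infty$ the same holds trivially with $M=cN$.

### 4.2 From imitations to time

We use the usual exponential drift estimate (cf. Hajek, 1982). The total jump rate is at most $C|z|$, and

$$
|z+\xi|-|z|\le\frac{\langle z,\xi\rangle}{|z|}+\frac C{|z|}.
$$

Take $R_0\ge R$ large and $\varepsilon$ small. By (4), one jump from the shell $R_0<|z|\le\varepsilon N$ changes $|z|$ by at most $-c$ on average. Jumps are bounded, so there are $\alpha,\beta>0$ such that a jump $z\to z'$ from the shell satisfies

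$$
\mathbb E\,e^{\alpha|z'|}\le e^{-\beta}e^{\alpha|z|}.
$$

Consequently, an excursion from the ball $|z|\le R_0$ stays in the shell for $m$ jumps with probability at most $Ce^{-\beta m}$. It therefore crosses the shell with probability at most $Ce^{-\beta M}$.

Jumps from the ball occur at a bounded rate. Hence the probability of an exit from $|z|\le\varepsilon N$ by time $t$ is at most $Cte^{-\beta M}$. For small $\varepsilon$ no strategy is lost before this exit. All lower bounds of Theorem 1 follow.

## 5 Upper bounds

### 5.1 The cost of a path

An admissible path is *fatal* if it reaches a point where some $n_i^a=0$. This is so whenever it ends outside the set of configurations. Its *cost* is minus the logarithm of the probability that the jumps of the process follow it until it ends or first loses a strategy.

Suppose that a fatal path of cost at most $\Gamma$ starts at every configuration that can be visited before a loss. Erasing loops does not increase its cost and leaves at most $CN^d$ steps. Mean holding times before a loss are at most $CN^2$. Repeated attempts therefore give

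$$
\ln T_N\le\Gamma+C\ln N. \tag{10}
$$

*Proof of Theorem 1(d).* If $T_N<\infty$, loop-free fatal paths exist from all these configurations. A step $\xi=e_j^a-e_i^a$ has probability at least $c\,n_i^an_j^af_\xi/N^3$. Each of the integer-valued functions $n_i^a$ and $f_\xi$ takes any given value on $O(N^{d-1})$ configurations. Since $\sum_{k\le CN}\ln(CN/k)=O(N)$, every loop-free path costs $O(N^d)$. ∎

Better paths are built from straight runs. At a lattice point $z$, orient $\xi$ so that $f_\xi(z)\ge0$, and choose $\theta\in[0,1]$. A *sweep* consists of $s$ steps $\xi$, where $s$ is $\theta f_\xi(z)/\kappa_\xi$ rounded up or down. It is admissible, because $f_\xi(z)+kg_\xi>0$ for $0\le k<s$. It ends at

$$
(1-\theta)z+\theta P_\xi z+\alpha\xi,\qquad|\alpha|<1 .
$$

We may demand either $\alpha\ge0$ or $\alpha\le0$. A sweep with $\theta=1$ is called *full*. Full sweeps realize (5).

**Lemma 4.** *A sweep of $s$ steps from a configuration $z$ costs at most $C\sqrt{s\rho}\le C'\rho$, where $\rho=1+|z|$.*

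*Proof.* We have $s\le C\rho$, and the total jump rate is at most $C\rho$ during the sweep. Put $\phi(k)=\min(1,k/\rho)$. Then $x_i^a\ge c\phi(n_i^a)$ during the sweep: if $\rho/N$ is small then $x_i^a\ge c$, and otherwise $N\le C\rho$. So each step has probability at least $c\,\phi(n_i^a)\phi(n_j^a)\phi(f_\xi)$.

Until a loss, $n_i^a$ and $n_j^a$ run through distinct positive integers. So does $f_\xi$, unless $g_\xi=0$, in which case it is a constant $\ge s$. The probability is therefore at least

$$
c^s\prod_{k\le s}\phi(k)^3\ge(c's/\rho)^{3s}.
$$

Its negative logarithm is at most $C\sqrt{s\rho}$. ∎

**Lemma 5.** *There is $R_1$ such that from every configuration some admissible path of cost $O(N)$ is fatal or ends in $|z|\le R_1$.*

*Proof.* Sweep once in each direction $\xi\in\Xi$, with $\theta=\delta w_\xi^*\kappa_\xi$. This maps $z$ to $(1+\delta J+O(\delta^2))z+O(1)$. For small fixed $\delta$ the linear part is a contraction, by (4). On repetition, $|z|$ decreases geometrically until it is bounded. Lemma 4 bounds the total cost. ∎

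### 5.2 Amplifying games

Let a product $\Pi$ have an eigenvalue $\lambda$ with $|\lambda|>1$. Choose a complex linear form $\psi\neq0$ with $\psi\Pi=\lambda\psi$. By Lemma 5 we may start in $|z|\le R_1$.

Since there is no indifference, the admissible steps at $z$ span $V$, by the connectivity argument of Lemma 1. One of them has $\psi(\xi)\ne0$. After at most one step we are thus at a point $z_0$ with $|\psi(z_0)|\ge c$.

Repeat the word of $\Pi$ a total of $k$ times, using full sweeps. Let $\ell$ be the real part of a unimodular multiple of $\psi$, chosen so that $\ell(\Pi^kz_0)=|\lambda|^k|\psi(z_0)|$. Round so that every term of the sum in (6) is nonnegative. The endpoint then has norm at least $c|\lambda|^k$, so the path is fatal for some $k=O(\ln N)$.

It remains to bound the cost. Each repetition maps $z$ to $\Pi z+O(1)$. Write the point after $j$ repetitions as $u_j+v_j$, where $u_j$ belongs to the eigenvalues of modulus greater than 1 and $v_j$ to the others. Then $|v_j|\le C(1+j)^d$, and in a suitable norm

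$$
\|u_{j+1}\|\ge\vartheta\|u_j\|-C\qquad\text{with }\vartheta>1.
$$

Let $j^*$ be the last index before the loss. Summing the inequality gives $\sum_{j\le j^*}\|u_j\|\le C(\|u_{j^*}\|+j^*)=O(N)$. By Lemma 4 the cost is $O(N)$, and (10) completes the proof of Theorem 1(c).

### 5.3 Games with $1<D<\infty$

We first show that sweeps within a confining set are cheap. For orthogonal projections without rounding, a corresponding estimate is due to Güntürk and Thao (2019).

**Lemma 6.** *Let $I$ be confining. Let $z_0,\dots,z_m$ be distinct lattice points, where $z_t$ arises from $z_{t-1}$ by a full sweep of $s_t$ steps in a direction from $I$. Then*

$$
\sum_t\sqrt{s_t}\le C\Big(1+\max_{\xi\in I}|f_\xi(z_0)|\Big)^{1/2}.
$$

*Proof.* We use induction on $|I|$, the empty set being trivial. By Lemma 2, the $f_\xi$ with $\xi\in I$ have no common nonzero null vector in $V_I$. Hence they vanish simultaneously at exactly one point $z^*$ of $z_0+V_I$. Let $\rho_t$ be the $K_I$-norm of $z_t-z^*$. It is comparable to $\max_{\xi\in I}|f_\xi(z_t)|$.

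By (7), $\rho_t\le\max(1,\rho_{t-1})$. By Lemma 2 and (7), a complete word takes $\rho$ to at most $(1-c_1)\rho+1$.

Cut the word into shortest complete segments and an incomplete remainder. Each piece consists of a word in a proper subset of $I$ and at most one further letter. By induction it contributes at most $C\sqrt{1+\rho}$, with $\rho$ taken at its start.

These values of $\rho$ decrease geometrically as long as they exceed $2/c_1$. Afterwards all points lie in a set of bounded diameter. Being distinct, they are bounded in number, and their sweeps have bounded length. ∎

Since $D>1$, there is a minimal non-confining set $H$. It has at least two elements. A word in $H$ is *incomplete* if it omits one of them.

**Lemma 7.** *For every $k\ge1$ there are a concatenation of at most $2k$ incomplete words and a form $\ell$ such that $\operatorname{var}>\frac12c_0k|\ell|_H$.*

*Proof.* Suppose this fails for some $k$. We show by induction on the length that every word in $H$ has $\operatorname{var}\le c_0k|\ell|_H$. This contradicts the choice of $H$. We may assume $|\ell|_H>0$.

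Cut the word from the right into shortest complete segments and an incomplete remainder. Each segment is the concatenation of two incomplete words. If there are fewer than $k$ segments, the supposition gives the bound directly.

Otherwise the last $k$ segments have variation at most $\frac12c_0k|\ell|_H$. By Lemma 2, the form at the right end of one of them has $|\ell_t|_H\le\frac12|\ell|_H$. Cut the word there. The right part contributes at most $\frac12c_0k|\ell|_H$. The left part is shorter than the whole word, so by induction it contributes at most the same. ∎

*Proof of the upper bound in Theorem 1(b).* Start at any configuration $z_0$. Take the word and the form from Lemma 7, and extend $\ell$ from $V_H$ to $V$ so that $|\ell|=|\ell|_H=1$. Replacing $\ell$ by $-\ell$ if necessary, we have $\ell_0(z_0)\ge0$.

Since there are no ties, $f_\xi/\kappa_\xi$ is never an integer on the lattice. So every full sweep can be rounded to either side with $|\alpha_t|\ge1/\max_\xi\kappa_\xi$. Give $\alpha_t$ the sign of $\ell_t(\xi_t)$. By (6), the endpoint has norm at least $ck$. The path is therefore fatal for some $k=O(N)$.

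Within each of the at most $2k$ incomplete words, erase the loops of the sequence of sweep endpoints. This leaves the first and last point unchanged. Proper subsets of $H$ are confining, so Lemma 6 applies. By Lemmas 4 and 6, each part begun before the loss costs at most

$$
C\sqrt N\sum_t\sqrt{s_t}\le CN.
$$

The total cost is $O(N^2)$, and (10) finishes the proof of Theorem 1. ∎

## 6 Applications

### 6.1 Permanent validity of the game dynamical equations

Suppose that $D=1$, that a solution $x(t)$ of (3) tends to $p$, and that the initial proportions tend to $x(0)$. Then

$$
\sup_{t\ge0}\big|n_i^a(t)/N_a-x_i^a(t)\big|\to0\qquad\text{in probability as }N\to\infty.
$$

On a finite time interval this is the law of large numbers of Kurtz (1970). Choose the interval so long that $x(t)$ stays close to $p$ afterwards, and apply Theorem 1(a) from its end.

*Every game for which $G$ is symmetric on $V$ has $D=1$.* This includes single populations with a symmetric payoff matrix. Indeed, $J$ is then the product of a positive definite operator and $G$, so stability makes $G$ negative definite. The $P_\xi$ are orthogonal projections for the inner product $-G$, and the maps $z\mapsto P_\xi z\pm\xi$ are orthogonal projections onto affine hyperplanes.

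Aharoni, Duchet and Wajnryb (1984) proved that every sequence of successive orthogonal projections onto finitely many affine hyperplanes of a Euclidean space is bounded. The bound is uniform over sequences starting at 0. Otherwise, since the maps are nonexpansive, concatenation would yield one unbounded sequence. Convexity extends the bound to all $|\alpha_t|\le1$. So every $\Xi_B$ is confining.

### 6.2 Three strategies

Consider one population with a $3\times3$ payoff matrix $A$. Put $\xi_1=e_2-e_3$, $\xi_2=e_3-e_1$, $\xi_3=e_1-e_2$ and $g_{kl}=\xi_k^{\mathsf T}A\xi_l$. If all $g_{kk}<0$, define

$$
\mu=\max\left\{\max_{k\ne l}\frac{|g_{kl}g_{lk}|}{g_{kk}g_{ll}},\ \frac{|g_{12}g_{23}g_{31}|}{|g_{11}g_{22}g_{33}|},\ \frac{|g_{21}g_{32}g_{13}|}{|g_{11}g_{22}g_{33}|}\right\}.
$$

Otherwise put $\mu=\infty$.

**Theorem 2.** *The index is $1$, $2$ or $\infty$ according as $\mu<1$, $\mu=1$ or $\mu>1$. For $\mu=1$, in the setting of Theorem 1, either $T_N=\infty$ or $cN^2\le\ln T_N\le CN^2$. The latter holds if there are no ties.*

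*Proof.* By Lemma 1 we may assume that all $g_{kk}<0$. On the plane $V$, the projection $P_{\xi_k}$ is the adjugate of the rank-one projection $1-P_{\xi_k}$. For $2\times2$ matrices, taking adjugates is linear, preserves traces and reverses products.

Give the arrow $k\to l$ the weight $|g_{lk}/g_{kk}|$. It follows that the norm of a product is comparable to the weight of the corresponding walk on $\{1,2,3\}$. The modulus of its only possible nonzero eigenvalue is the weight of the closed walk. Loops have weight 1, and $\mu$ is the largest weight of a cycle of length 2 or 3. Hence the game is amplifying exactly when $\mu>1$.

If $\mu<1$, the products of words without immediate repetitions decay geometrically. In (5), an immediate repetition merely replaces the previous overshoot, since $P_\xi\xi=0$. So $\Xi$ is confining.

If $\mu=1$, a word of two or three distinct letters has a product with eigenvalue $\pm1$. By Lemma 2 these letters are not confining, so $D=2$. The last statements follow from Theorem 1(b) and (d). ∎

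For the game (1), $g_{kk}=-(\omega+1)$. The off-diagonal values are $2\omega-1$ in one cyclic direction and $2-\omega$ in the other. So $\mu-1$ has the sign of $\omega-2$. If 3 does not divide $N$, there is no indifference. At $\omega=2$ we have

$$
N\big[E(i-1)-E(i)\big]=3n_i-N,
$$

so there are then no ties either. This proves the table in the Introduction.

The example also shows that some condition on ties is needed in Theorem 1(b). Let $\omega=2$ and let 3 divide $N$. Every step moves an integer $z_i$ towards 0, and moves $z_{i-1}$ towards $-z_{i+1}$ without passing it. Thus $\max_i|z_i|$ never increases, and $T_N=\infty$.

### 6.3 Chains of subpopulations

The lower bound in Theorem 1(b) is sharp for all indices that are powers of 2.

**Theorem 3.** *For every $k\ge1$ there is a game with $2k$ subpopulations of two strategies each, such that $D=2^k$ and, for large odd $N$ and $|z(0)|\le R$,*

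$$
cN^{2^k/(2^k-1)}\le\ln T_N\le CN^{2^k/(2^k-1)}.
$$

*Proof.* Block $j$ consists of two subpopulations, of sizes $N$ and $2N$. Let $u_j\in\mathbb Z+\frac12$ and $v_j\in\mathbb Z$ be the numbers using the first strategy, minus half the subpopulation size. Put $v_0=0$. Choose payoffs so that $N$ times the advantage of the first strategy is

$$
-u_j-v_j+v_{j-1}\qquad\text{and}\qquad u_j-v_j,
$$

respectively. There are no ties. The diagonal blocks of $J$ have negative trace and positive determinant, so the equilibrium is linearly stable.

The projections are $u_j\leftarrow v_{j-1}-v_j$ and $v_j\leftarrow u_j$. Their diagonal blocks do not increase the maximum norm, so the game is not amplifying. On each block their product has eigenvalue $-1$, so each block has depth 1 by Lemma 2. Hence $D=2^k$, which gives the lower bound.

For the upper bound, start at bounded distance from equilibrium, using Lemma 5. A *turn* of block $j$ is a full sweep of $u_j$ followed by one of $v_j$. It replaces $v_j$ by $v_{j-1}-v_j+\delta$, with $\delta\in\{-1,0,1\}$ at our choice. Put $a_j=2v_j-v_{j-1}$. We proceed in stages $j=1,\dots,k$, each made of repeated rounds.

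- In stage 1, a round consists of two turns of block 1, with $\delta=0$ and then $\delta=1$. It increases $a_1$ by 2.
- In stage $j\ge2$, a round consists of turns of the blocks $j,j-1,j,j-1$, all with $\delta=0$. It restores $v_{j-1}$ and changes $a_j$ by $-2a_{j-1}$.

Put $\rho_j=M^{1-2^{-j}}$, where $M$ is determined by $\rho_k=4N$. Stage $j$ ends when $|a_j|\ge\rho_j$. By induction it takes $O(\rho_j/\rho_{j-1})$ rounds, during which all coordinates are $O(\rho_j)$. By Lemma 4 it costs $O(\rho_j^2/\rho_{j-1})=O(M)$.

Every configuration has $|a_k|\le3N$, so the path is fatal. Since $M=(4N)^{2^k/(2^k-1)}$, the claim follows from (10). ∎

## 7 The modified game dynamical equations

Helbing's smooth variant replaces $\max(\Delta E,0)$ by $\frac12\exp(\Delta E)$. Every step $e_j^a-e_i^a$ then has probability at least $c\,x_i^ax_j^a$. A straight run to the boundary has probability at least $e^{-CN}$, so $\ln T_N\le CN$ for every game.

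The two variants therefore differ in their long-run predictions. Permanent and superexponential coexistence occur under the original rule, and neither survives the smoothing.

## 8 Summary and Outlook

Under proportional imitation without spontaneous changes, stability of a mixed equilibrium does not determine the order of its lifetime. The deciding question is whether overshoots by single individuals stay bounded, add up or are amplified. For rational payoffs without ties, these cases give an infinite lifetime, a superexponential one of at most $\exp(CN^2)$, and an exponential one. For three strategies the case can be read off from the single number $\mu$.

Two questions remain open. For $2<D<\infty$ we have determined the exact order of $\ln T_N$ only for the chains of Theorem 3. In particular, we do not know whether a single population can have an exponent strictly between 1 and 2. And when ties are possible and $d\ge3$, we do not know whether the general bound $N^d$ of Theorem 1(d) can be replaced by $N^2$.

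## References

Aharoni, R., Duchet, P., and Wajnryb, B.: 1984, 'Successive projections on hyperplanes', *J. Math. Anal. Appl.* **103**, 134–138.

Antal, T. and Scheuring, I.: 2006, 'Fixation of strategies for an evolutionary game in finite populations', *Bull. Math. Biol.* **68**, 1923–1944.

Benaïm, M. and Weibull, J. W.: 2003, 'Deterministic approximation of stochastic evolution in games', *Econometrica* **71**, 873–903.

Blanchini, F. and Giordano, G.: 2014, 'Piecewise-linear Lyapunov functions for structural stability of biochemical networks', *Automatica* **50**, 2482–2493.

Daubechies, I. and Lagarias, J. C.: 1992, 'Sets of matrices all infinite products of which converge', *Linear Algebra Appl.* **161**, 227–263.

Galla, T.: 2010, 'Imitation, internal absorption and the reversal of local drift in stochastic evolutionary games', arXiv:1006.2960.

Güntürk, C. S. and Thao, N. T.: 2019, 'Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements', preprint.

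Hajek, B.: 1982, 'Hitting-time and occupation-time bounds implied by drift analysis with applications', *Adv. Appl. Probab.* **14**, 502–525.

Helbing, D.: 1996, 'A stochastic behavioral model and a "microscopic" foundation of evolutionary game theory', *Theory and Decision* **40**, 149–179; arXiv:cond-mat/9805340.

Kurtz, T. G.: 1970, 'Solutions of ordinary differential equations as limits of pure jump Markov processes', *J. Appl. Probab.* **7**, 49–58.

Sandholm, W. H. and Staudigl, M.: 2018, 'Sample path large deviations for stochastic evolutionary game dynamics', arXiv:1511.07897.

Schlag, K. H.: 1998, 'Why imitate, and if so, how?', *J. Econ. Theory* **78**, 130–156.

Vladimirov, A., Elsner, L., and Beyn, W.-J.: 2000, 'Stability and paracontractivity of discrete linear inclusions', *Linear Algebra Appl.* **312**, 125–134.

Zino, L., Como, G., and Fagnani, F.: 2018, 'On stochastic imitation dynamics in large-scale networks', arXiv:1803.02265.
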